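# An O(nm log n) separation algorithm for the matchable set polytope

Claude

*Autonomous unpublished manuscript*

**Abstract**

The matchable set polytope of a graph is the convex hull of the vertex sets covered by matchings. Cunningham and Green-Krótki gave a combinatorial separation algorithm for it whose running time grows with the length of the input numbers. For a graph with $n$ vertices, $m$ edges and no isolated vertices, we give a deterministic, strongly polynomial, combinatorial algorithm that runs in time $O(nm\log n)$. Given a point $x$ of the unit cube, it finds a most-violated inequality, and a point of the polytope below $x$ with largest component-sum, expressed by means of $O(n)$ matchings. We also show that if $Dx$ is integral, then some such point is the average of $2D$ matchable sets.

*Keywords:* Matching; Matchable set; Separation algorithm; Strongly polynomial algorithm; Network flow

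## 1. Introduction

Let $G=(V,E)$ be a graph. A subset of $V$ is *matchable* if it is the set $V(M)$ of vertices covered by some matching $M$. The *matchable set polytope* $Q$ is the convex hull of the incidence vectors of these sets. This paper shows that the separation problem for $Q$ can be solved in the time needed for $O(|V|\log|V|)$ searches of $G$, whatever numbers appear in the input.

We assume, with no real loss, that $G$ is simple and has no isolated vertices, and we put $n=|V|$ and $m=|E|$. For $S\subseteq V$, the sets of edges with one end and with both ends in $S$ are $\delta(S)$ and $\gamma(S)$. We write $\chi^S$ for the incidence vector of $S$, $x(S)$ for $\sum_{v\in S}x_v$, $\triangle$ for symmetric difference, and $\|\cdot\|$ for the $\ell_1$ norm. Running times refer to a random-access machine with unit-cost arithmetic.

**Theorem 1.1** (Balas and Pulleyblank, 1989). *$Q$ consists of the points $x\in[0,1]^V$ that satisfy*
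$$x(A)-x(B)\le |A|-k \tag{$*$}$$
*whenever $B\subseteq V$ and $A$ is the union of the vertex sets of $k\ge0$ odd components of $G-B$.*

The bounds $0\le x\le1$ are easy to test, so we assume them throughout. The *violation* of an inequality $(*)$ is its left side minus its right side. Let $\mu(x)$ be the largest violation. Taking $A=B=\emptyset$ shows that $\mu(x)\ge 0$. Since the coefficients in $(*)$ are $0$ and $\pm1$,
$$\|x-y\|\ge\mu(x)\ \text{ for all } y\in Q,\qquad |\mu(x)-\mu(x')|\le\|x-x'\|. \tag{1.2}$$
Call $y$ *optimal* for $x$ if $y\in Q$, $y\le x$ and $x(V)-y(V)=\mu(x)$.

**Theorem 1.3** (Cunningham and Green-Krótki, 1994). *An optimal $y$ exists. If $x$ is rational with common denominator $D$, then an optimal $y$ and a most-violated inequality $(*)$ can be found in time $O(n^3\log(D+1))$.*

These authors asked for a natural strongly polynomial algorithm. Cunningham and Geelen (1997) obtained a strongly polynomial algorithm as an application of path-matchings. Zhang (2003) gave a combinatorial separation algorithm for the more general $b$-matching degree-sequence polyhedra. Since the matchable sets form a delta-matroid (Bouchet, 1989), one can also use the strongly polynomial bisubmodular minimization algorithm of McCormick and Fujishige (2010). To our knowledge, none of these approaches has been shown to attain the following bound, which is our main result.

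**Theorem 1.4.** *There is a deterministic algorithm that, given $G$ and $x\in[0,1]^V$, finds in time $O(nm\log n)$*

(a) *a most-violated inequality $(*)$, and*

(b) *an optimal $y$, written as a convex combination of the vectors $\chi^{V(M)}$ for $O(n)$ explicitly listed matchings $M$.*

*Its only operations on the data are addition, subtraction, comparison and halving. For rational $x$, all numbers that occur have size polynomial in the input size.*

For bipartite graphs the problem reduces to a minimum cut problem (Ning, 1987). It can then be solved in time $O(nm)$ (Orlin, 2013), and faster for dense graphs (Dadush et al., 2025). Theorem 1.4 brings arbitrary graphs within a logarithmic factor of the first of these bounds.

A second result strengthens the existence statement of Theorem 1.3 and gives a faster method when denominators are small.

**Theorem 1.5.** *Let $x\in[0,1]^V$, and let $D$ be a positive integer such that $Dx$ is integral. Then some optimal $y$ is the average of $2D$ incidence vectors of matchable sets. These sets and a most-violated inequality can be obtained from one maximum-cardinality matching of a graph with $O(Dn)$ vertices and $O(Dm+D^2n)$ edges, in time linear in the size of that graph.*

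The factor 2 cannot be dropped: for a triangle, $x=(\frac12,\frac12,\frac12)$ lies in $Q$, but $2x$ has odd component-sum. With the algorithm of Micali and Vazirani (1980), Theorem 1.5 gives time $O(D^{5/2}m\sqrt n)$, which is $O(nm)$ for $D\le n^{1/5}$. The two theorems together therefore give the bound
$$O\bigl(nm\min\{\log n,\ \log(D+1)\}\bigr),$$
which is never worse than that of Theorem 1.3. With the randomized matching algorithm announced by OpenAI (2026), Theorem 1.5 gives time $(D^2m)^{1+o(1)}$. Nothing else here uses that result.

The algorithm of Theorem 1.4 has two stages. The first looks at only $O(\log n)$ binary digits of each $x_v$, and finds a nearly optimal $y$ as a combination of at most $2n+1$ matchings. This stage, in Sections 2 and 3, adapts the method of Cunningham and Green-Krótki. The form of the solutions, the types of augmentation and the scaling are theirs. We give full proofs because we need linear time per augmentation and an explicit decomposition.

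The key observation is that the heaviest matching in this combination covers a set that is tight for every inequality most violated by the *exact* $x$. So $Q$ can be replaced by its cone at one vertex, and the remaining problem is a network flow problem. Using an approximate solution to identify tight constraints is in the spirit of Tardos (1986). The network may have order $n^2$ arcs, but Section 4 shows how to search it in time $O(m)$, and uses the scaling technique of Orlin (1993) to limit the number of searches. Section 5 proves Theorem 1.4, and Section 6 proves Theorem 1.5.

## 2. Convex combinations of matchings

A *mixture* is a list of matchings $M_i$ with weights $\lambda_i\ge0$ that sum to 1. Its *mean* is the point $\sum\lambda_i\chi^{V(M_i)}$ of $Q$.

**Lemma 2.1.** *Let a mixture of $k$ matchings have mean $y$, let $M$ be a matching, and let $T=V(M)$. In time $O(n(k+n))$ one can find a mixture of at most $k+n$ matchings, with mean $y'$, such that $\|x-y'\|\le\|x-y\|$, each $y'_v$ lies between $\chi^T_v$ and $x_v$, and the weight of $M$ has not decreased.*

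**Proof.** Let $w_v=|x_v-\chi^T_v|$, and let $p_v$ be the total weight of the $M_i$ with $v\in V(M_i)\triangle T$. Then $\|x-y\|=\|w-p\|$, and we want $p\le w$.

If $v\in V(M_i)\triangle T$, then $v$ is an end of a path component $P$ of $M_i\triangle M$. Replacing $M_i$ by $M_i\triangle P$ removes the two ends of $P$ from $V(M_i)\triangle T$. Take the vertices in turn. If $p_v>w_v$, make this replacement in matchings of total weight $p_v-w_v$, splitting at most one matching into two copies.

This lowers $|w_v-p_v|$ by that weight, and lowers the other components of $p$ by the same total. So $\|w-p\|$ does not increase, and no component of $p$ increases. The paths belonging to one $M_i$ are disjoint, so the work is $O(n)$ for each matching in the final list. □

A *shrinking family* $\mathscr S$ is a nested family of subsets of $V$ with the following property. For each $S\in\mathscr S$, the graph obtained from $G[S]$ by shrinking the maximal members properly contained in $S$ has a specified spanning odd cycle $C(S)$. The nodes of this cycle are the *parts* of $S$.

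Let $G'$ be obtained from $G$ by shrinking the maximal members of $\mathscr S$, keeping parallel edges. We speak of *nodes* of $G'$ and *vertices* of $G$, and regard a node as a set of vertices. Every node has odd size and induces a connected subgraph of $G$. A node belonging to $\mathscr S$ is *pseudo*, and to *expand* it is to remove it from $\mathscr S$.

For $v\in S\in\mathscr S$, define a matching $M(S,v)$ covering $S\setminus\{v\}$ as follows. Delete from $C(S)$ the part containing $v$, and take the perfect matching of the remaining path. For each part $S'\in\mathscr S$ add $M(S',v')$, where $v'$ is $v$ or the end in $S'$ of the edge just chosen. This is the usual expansion of a blossom, and it takes time $O(|S|)$.

A vector $z\in\mathbb R^E$ *conforms* to $\mathscr S$ if, for each $S\in\mathscr S$, we have $z(\gamma(S))=\frac12(|S|-1)$, and $z$ vanishes on the edges outside $C(S)$ that join different parts of $S$.

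**Lemma 2.2.** *Let $S\in\mathscr S$, and let $q\in\mathbb R^S$ satisfy $q(S)=1$. Exactly one vector on $\gamma(S)$ conforms to the members of $\mathscr S$ contained in $S$ and has sum $1-q_v$ on $\delta(v)\cap\gamma(S)$ for every $v\in S$. It is $\sum_{v\in S}q_v\chi^{M(S,v)}$.*

**Proof.** Each $\chi^{M(S,v)}$ conforms, so this affine combination has the required properties. Let $h$ be the difference of two vectors having them. Then $h$ sums to zero at each vertex, and on $\gamma(S')$ for each part $S'$. Hence its values on any two consecutive edges of $C(S)$ sum to zero. As $C(S)$ is odd, $h$ vanishes on it. By induction, $h$ also vanishes inside the parts. □

Suppose that $z\ge0$ conforms to $\mathscr S$, and that the *deficiencies* $d_v=x_v-z(\delta(v))$ are non-negative. A vertex is *deficient* if $d_v>0$. Every node $S$ of $G'$ satisfies
$$z(\delta(S))+d(S)=x(S)-|S|+1\le1. \tag{2.3}$$
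Let $G'_+$ be the spanning subgraph of $G'$ formed by the *positive* edges, those with $z_e>0$. An odd cycle $C$ is *tight* if $z(C)=\frac12(|C|-1)$. We call $(\mathscr S,z)$ a *basic solution* if each component of $G'_+$ is of one of the following kinds:

(2.4a) a tree containing at most one deficient vertex;

(2.4b) a graph with no deficient vertex and exactly one cycle $C$, where $C$ is odd and $z(C)<\frac12(|C|-1)$.

**Lemma 2.5.** *Given a basic solution, one can find in time $O(n^2)$ a mixture of at most $2n+1$ matchings such that $\sum\lambda_i\chi^{M_i}=z$. Its mean is $x-d$, and so $d(V)\ge\mu(x)$.*

**Proof.** Consider a cycle $C$ of $G'_+$, with edge values $z_1,\dots,z_l$ in cyclic order. By (2.3), $z_j\le1-z_{j+1}$. Also $z(C)\le\frac12(l-1)\le l-z(C)$. We can therefore choose, greedily, numbers $t_j\in[z_j,1-z_{j+1}]$ whose sum is the integer $\frac12(l-1)$.

Give the $j$th edge the half-open arc of length $z_j$ on the circle $\mathbb R/\mathbb Z$ that starts at $t_1+\dots+t_{j-1}$. Consecutive edges, including the last and the first, get disjoint arcs. Do this for all cycles on the same circle. The ends of the arcs cut the circle into intervals. Each interval determines a matching of $G'$, which we weight by the length of the interval. If there are no cycles, start with the empty matching.

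Next take the other edges of $G'_+$, in an order such that each has an end met by no earlier edge. By (2.3), the matchings that miss the other end of such an edge $e$ have total weight at least $z_e$. Add $e$ to matchings of this kind of total weight $z_e$, splitting at most one.

Finally, consider a pseudo node $S$. Assign each matching that has an edge in $\delta(S)$ to the end of that edge in $S$. The remaining matchings have total weight
$$1-z(\delta(S))=\sum_{v\in S}\bigl(1-z(\delta(v))\bigr).$$
With at most $|S|-1$ splits, assign weight $1-z(\delta(v))$ of them to each $v\in S$. The total weight assigned to $v$ is now $1-z(\delta(v)\cap\gamma(S))$. Add $M(S,v)$ to every matching assigned to $v$. By Lemma 2.2 this reproduces $z$ on $\gamma(S)$.

If $G'$ has $n'$ nodes, then $G'_+$ has at most $n'$ edges. The number of matchings is thus at most $1+2n'+(n-n')\le2n+1$. □

## 3. Augmenting paths

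All changes to $z$ are made by one operation. Suppose that $z\ge0$ conforms to $\mathscr S$ and that $d\ge0$. Let $J$ be a connected subgraph of $G'$ containing every positive edge of $G'$ that meets its nodes. Suppose that the components of $G'_+$ outside $J$ satisfy (2.4), and that one of the following holds.

(3.1a) $J$ is a tree and contains exactly two deficient vertices, $r$ and $r'$.

(3.1b) $J$ contains exactly one deficient vertex $r$ and exactly one cycle $C$, where $C$ is odd and $z(C)\le\frac12(|C|-1)$.

To *pivot* on $J$, lower $d_r$ by $2\varepsilon$. Follow the path in $J$ from the node of $r$ to the node of $r'$, or to $C$. Along this path, which may have no edges, alternately raise and lower $z$ by $2\varepsilon$, starting with a raise. In case (3.1a), continue the alternation with $d_{r'}$. In case (3.1b), continue it once around $C$, with $\varepsilon$ in place of $2\varepsilon$.

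Take $\varepsilon$ as large as possible subject to $d\ge0$, to $z\ge0$ on $G'$, and in case (3.1b) to $z(C)\le\frac12(|C|-1)$. Then redefine $z$ inside each pseudo node $S$ by Lemma 2.2, using
$$q_v=1-x_v+d_v+z(\delta(v)\cap\delta(S))\qquad(v\in S).$$
Lastly, in case (3.1b), shrink $C$ if it is now tight.

**Lemma 3.2.** *A pivot takes time $O(n)$, produces a basic solution, and does not increase $d(V)$.*

**Proof.** The alternation preserves $z(\delta(S))+d(S)$ at every node, so $q(S)=1$. Since $q\ge0$, the new $z$ is non-negative. By Lemma 2.2 it conforms and has the prescribed deficiencies. Only a bounded number of the $q_v$ change in any one node, so the update needs only a bounded number of the matchings $M(S,v)$ for each $S$. This gives the time bound. The change in $d(V)$ is $0$, $-2\varepsilon$ or $-4\varepsilon$.

Suppose that $C$ ends up tight. It has no positive chord, so $z$ conforms to the enlarged family, and $J$ becomes a tree with at most one deficient vertex. In all other cases, by the choice of $\varepsilon$, a deficiency has become zero or an edge of the path or cycle has value zero. Each of these outcomes gives (2.4). □

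To find an improving pivot we grow a forest $F$ of rooted trees in $G'$. Its nodes are *even* or *odd* according to their depth. It has the following properties.

(3.3a) $F$ contains every positive edge of $G'$ that meets its nodes. Each root contains exactly one deficient vertex, and there are no other deficient vertices.

(3.3b) Every edge of $F$ from an odd node to a child is positive.

(3.3c) If a pseudo node $S$ is odd, or lies in a tree component of $G'_+$ outside $F$, then all edges of $C(S)$ are positive.

**Algorithm Augment.** The input is a basic solution. While some pseudo node $S$ in a tree component of $G'_+$ has an edge of value zero in $C(S)$, expand $S$. The solution remains basic. Let $F$ consist of the components that contain deficient vertices, rooted at the nodes of those vertices. Then (3.3) holds. Repeat the following steps, giving priority to the first, until a pivot is made or no step applies. In the last three, $e$ is an edge of $G'$ joining an even node $u$ to a node $v$.

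(3.4) (*Expanding.*) Some odd node $S$ is pseudo. Expand it, and pivot on its tree, with $S$ replaced by $C(S)$.

(3.5) (*Reaching a new component.*) The node $v$ lies in a component $K$ of $G'_+$ outside $F$. If $K$ is a tree, add $e$ and $K$ to $F$. Otherwise pivot on the union of $K$, $e$ and the tree of $u$.

(3.6) (*Joining two trees.*) The node $v$ is even and lies in another tree. Pivot on the union of $e$ and the two trees.

(3.7) (*Closing a cycle.*) The node $v$ is even and lies in the same tree, so that $e$ closes an odd cycle $C$. If $C$ is tight and its node nearest the root is even, shrink $C$ and continue. Otherwise pivot on the union of $e$ and the tree.

**Lemma 3.8.** *In time $O(m)$, Augment either produces a basic solution with smaller $d(V)$, or stops with a basic solution for which $d(V)=\mu(x)$.*

**Proof.** Consider first step (3.7). We have $z_e=0$ by (3.3a), and each other edge of $C$ meets exactly one of the $\frac12(|C|-1)$ odd nodes of $C$. By (2.3), $z(C)\le\frac12(|C|-1)$, as a pivot requires.

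If $C$ is tight, then all positive edges at its odd nodes belong to $C$. By (3.3b), these nodes have no children off $C$. So when $C$ is shrunk, the new node is even and every other node keeps its parity. It follows that (3.3) is preserved and the solution remains basic. The same is clear when $F$ is extended in (3.5).

Next we check that every pivot has $\varepsilon>0$. An edge that is lowered either joins an odd node to a child, or lies in $K$ in (3.5), or lies in $C(S)$ in (3.4). All such edges are positive. The cycle of $J$ can be tight only in (3.4), or in (3.7) when its node nearest the root is odd. In both cases the path to the cycle ends with a raise, so the pivot lowers $z(C)$. Thus $\varepsilon>0$. In (3.6) the path has odd length, so both deficiencies fall. Hence every pivot lowers $d(V)$.

Suppose that no step applies. Then the odd nodes are single vertices, forming a set $B$. The even nodes, say $k$ in number with union $A$, are odd components of $G-B$. By (3.3a), each positive edge at $B$ has its other end in $A$. Therefore $y=x-d$ satisfies $y(A)-y(B)=|A|-k$. All deficient vertices lie in $A$, so $x$ violates this inequality by $d(V)$. With Lemma 2.5 this gives $d(V)=\mu(x)$.

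The initial expansions, the extensions of $F$ and the single pivot take time $O(n)$ in all. We scan the edges at a vertex once, after it first belongs to an even node. An edge leading to an odd node can be passed over, because it is scanned again if that end becomes even. A cycle $C$ is found in $O(|C|)$ steps by climbing alternately from $u$ and $v$, and the cycles shrunk have total length $O(n)$.

It remains to keep track of the node containing each vertex. The forest grows by adding leaves, and shrinking merges nodes with their parents. The incremental tree set-union structure of Gabow and Tarjan (1985) performs $O(m)$ such additions, merges and queries in time $O(m)$. □

**Theorem 3.9.** *For $0<\eta\le1$, one can find in time $O(nm\log(n/\eta))$ a mixture of at most $2n+1$ matchings whose mean $y$ satisfies $\|x-y\|\le\mu(x)+\eta$.*

**Proof.** We keep a vector $\tilde x\le x$ and a basic solution for $\tilde x$ with $d(V)=\mu(\tilde x)$. Initially $\tilde x=0$, $z=0$ and $\mathscr S=\emptyset$. For $\Delta=1,\frac12,\frac14,\dots$, take the vertices in turn, and raise $\tilde x_v$ by $\Delta$ if $\tilde x_v+\Delta\le x_v$. After this round, $\tilde x$ is $x$ rounded down to multiples of $\Delta$.

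A raise increases $d_v$ by $\Delta$. If the component of $v$ no longer satisfies (2.4), then it satisfies (3.1a) or (3.1b), and we pivot on it. By (1.2) we now have a basic solution with $d(V)\le\mu(\tilde x)+2\Delta$.

In any basic solution, each non-zero deficiency is an alternating sum, over a tree, of the numbers $\tilde x(S)-|S|+1$ in (2.3). It is therefore a multiple of $\Delta$. Since always $d(V)\ge\mu(\tilde x)$, at most three calls of Augment restore and confirm equality.

Stop after the first round with $2n\Delta\le\eta$, and apply Lemma 2.5. The mean $y$ satisfies $\|x-y\|\le n\Delta+\mu(\tilde x)\le\mu(x)+2n\Delta$. □

## 4. The exchange graph

Fix a matching $M$, and put $T=V(M)$ and $U=V\setminus T$. The *exchange graph* $X$ has vertex set $V$, with distinct $u,v$ adjacent when $T\triangle\{u,v\}$ is matchable. For $L\subseteq V$, let $N(L)$ be the set of vertices adjacent in $X$ to some member of $L$. It may meet $L$. The graph $X$ will never be constructed.

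We use the Gallai–Edmonds theorem in the following form; see Lovász and Plummer (1986). For a graph $H$, let $Z(H)$ be the set of vertices missed by some maximum matching, and let $B(H)$ be the set of vertices outside $Z(H)$ that have a neighbour in it. The components of $H[Z(H)]$ are factor-critical, and are exactly the odd components of $H-B(H)$. Every maximum matching matches $B(H)$ into distinct ones among them, misses one vertex in each of the rest, and misses no other vertex. Given a maximum matching, the search of Edmonds (1965) finds $Z(H)$ as its set of outer vertices, in whatever order it examines the edges. Implemented as in Lemma 3.8, this search takes linear time.

Form $H$ from $G$ by attaching a new pendant vertex $u'$ to each $u\in U$. The new edges extend $M$ to a perfect matching $\hat M$ of $H$. Put $\hat v=v$ for $v\in T$, and $\hat v=v'$ for $v\in U$. Then $uv$ is an edge of $X$ if and only if $H-\hat u-\hat v$ has a perfect matching. In that case one augmenting-path search finds a matching of $G$ covering $T\triangle\{u,v\}$, in time $O(m)$.

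For $L\subseteq V$, form $H_L$ from $H$ by adding a vertex $\rho$ adjacent to $\hat v$ for each $v\in L$. Then $\hat M$ is a maximum matching of $H_L$ and misses only $\rho$. A perfect matching of $H_L-\hat v$ must match $\rho$ to some $\hat u$ with $u\in L$. Hence
$$N(L)=\{v:\hat v\in Z(H_L)\}.$$

**Lemma 4.1.** *Suppose that vertices are added one at a time to an initially empty set $L$. In total time $O(m)$ one can list, after each addition, the vertices that have just entered $N(L)$.*

**Proof.** Run Edmonds' search from $\rho$ in $H_L$ until it can go no further. An addition to $L$ supplies one more edge at the outer vertex $\rho$, and we resume the search. The whole computation is a single search of the final graph. □

Notice that the listed vertices are adjacent in $X$ to the vertex just added.

**Lemma 4.2.** *Let $w_v=|x_v-\chi^T_v|$ for $v\in V$. Given $L\subseteq V$, one can find in time $O(m)$ an inequality $(*)$ whose violation is at least $w(L)-w(N(L))$.*

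**Proof.** Put $I=L\setminus N(L)$. Then $N(I)\subseteq N(L)\setminus L$. So $I\cap N(I)=\emptyset$ and $w(I)-w(N(I))\ge w(L)-w(N(L))$.

Compute $Z=Z(H_I)$ and $B'=B(H_I)$. We have $\rho\in Z$, and no neighbour of $\rho$ lies in $Z$. Thus $\{\rho\}$ is a component of $H_I[Z]$, and $\hat v\in B'$ for all $v\in I$. There are exactly $|B'|$ other components.

Let $u\in U$. A factor-critical graph has no vertex of degree one. So if $u'\in Z$, then $\{u'\}$ is a component and $u\in B'$. Consequently, if $u\in Z$, then $u'\notin Z$, and so $u'\in B'$. The converses of both implications hold, because $\hat M$ matches $B'$ into $Z$.

Let $B=B'\cap V$, and let $A$ be the union of the $k$ components of $H_I[Z]$ contained in $V$. These are odd components of $G-B$. By the preceding paragraph,
$$k=|B'|-|B\cap U|=|B\cap T|+|A\cap U|.$$
The violation is therefore
$$x(A)-x(B)-|A|+k=w(A\cap U)+w(B\cap T)-w(A\cap T)-w(B\cap U).$$
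Here $(A\cap U)\cup(B\cap T)=\{v:\hat v\in B'\}\supseteq I$, and $(A\cap T)\cup(B\cap U)=\{v:\hat v\in Z\}=N(I)$. □

For any $w\in\mathbb R_+^V$, a *$w$-packing* is a non-negative vector $f$ on the edges of $X$ whose sum at each vertex $v$ is at most $w_v$. Its *deficiency* is $w(V)-2\|f\|$. The sums at the vertices of a set $L$ total at most $w(N(L))$, so the deficiency is at least $w(L)-w(N(L))$.

**Theorem 4.3.** *For any $w\in\mathbb R_+^V$, one can find in time $O(nm\log n)$ a set $L$ and a $w$-packing that has $O(n)$ non-zero components and deficiency $w(L)-w(N(L))$. This packing has minimum deficiency.*

**Proof.** We may assume that $w\ne0$.

*The network.* Take two nodes $v^+,v^-$ for each $v\in V$, and two *terminals* $s,t$. The arcs are $u^+v^-$ and $v^+u^-$ for each edge $uv$ of $X$, and $v^+t$ and $sv^-$ for each $v$. There are no capacities. Put $b(v^+)=w_v$ and $b(v^-)=-w_v$.

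A *flow* is any non-negative vector $g$ on the arcs. The *excess* $\operatorname{ex}(p)$ of a non-terminal node $p$ is $b(p)$ minus its net outflow. If all excesses vanish, then
$$f_{uv}=\tfrac12\bigl(g(u^+v^-)+g(v^+u^-)\bigr)$$
defines a $w$-packing whose deficiency is the flow into $t$.

We keep $g$ such that its positive arcs form a forest, ignoring directions, with $s$ and $t$ in different trees. Call this a *forest flow*. It has at most $2n$ positive arcs, and only these are stored. A set $W$ of nodes is *closed* if $t\in W$, $s\notin W$, no arc leaves $W$, and no positive arc enters it.

Suppose that all excesses vanish and $W$ is closed. Put $L=\{v:v^+\in W\}$. Then $W$ contains $u^-$ for all $u\in N(L)$, and the flow into $t$ is $b(W\setminus\{t\})\le w(L)-w(N(L))$. So it suffices to reach this situation.

*Searching.* Start with $W$ equal to the tree of $t$. For each $v^+$ that enters $W$, add $v$ to the set of Lemma 4.1. For each listed $u$ with $u^-\notin W$, attach the whole tree of $u^-$ to $W$ by the arc $v^+u^-$. If $s$ never enters $W$, the final set is closed.

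If $s$ does enter, we have a tree containing a path from $t$ to $s$, and this path uses arcs of flow zero only forwards. *Augment* by sending as much as possible along the path. Its first arc is used backwards, so the amount is finite, and some arc of the path drops to zero. The result is again a forest flow. A search takes time $O(m)$.

*Scaling.* Following Orlin (1993), we permanently *mark* arcs whose flow is so large that it will never vanish. The *classes* are the node sets of the components formed by the marked arcs, including single nodes. A class is *ordinary* if it contains no terminal. Each class has a representative, which is its terminal if it has one. A phase with parameter $\Delta$ starts with the following conditions.

(4.4a) $g$ is a forest flow, and every unmarked arc carries an integer multiple of $\Delta$.

(4.4b) Non-zero excesses occur only at representatives of ordinary classes, and have absolute value at most $\Delta$.

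(4.4c) There is a closed set.

Initially $g=0$, no arc is marked, $\Delta=\max w_v$, and $\{t\}$ is closed. A phase has four steps.

(4.5) Mark every arc whose flow is at least $24n\Delta$. In each new class, move the excesses to the representative along marked arcs. A terminal absorbs whatever it receives.

(4.6) While a non-terminal representative $r$ has $|\operatorname{ex}(r)|>\Delta/2$, make a *transfer*. This sends $\Delta$ along the tree of $r$, from $r$ to the terminal of that tree if $\operatorname{ex}(r)>0$, and in the opposite direction otherwise. If the tree has no terminal, first attach one, by an arc $v^+t$ in the former case and an arc $sv^-$ in the latter.

(4.7) Search and augment until a closed set is found.

(4.8) If all excesses vanish, stop. Otherwise, if all unmarked arcs have flow zero, replace $\Delta$ by the largest absolute excess. If some unmarked arc is positive, replace $\Delta$ by $\Delta/2$.

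The attachment in (4.6) is always possible. A tree without terminals either has nodes of both signs, or is the single node $r$, and then $\operatorname{ex}(r)=b(r)$. Note also that (4.8) at least halves $\Delta$.

*Correctness.* We show, by induction on the operations, that (4.4a) persists and that an arc marked at parameter $\Delta_0$ carries at least $4n\Delta_0$ ever after. Given these statements, every positive arc carries at least $\Delta$, so transfers keep $g$ non-negative.

Let $\sigma\le2n\Delta$ be the sum of the absolute excesses at the start of a phase. Step (4.5) changes each arc by at most $\sigma$ and does not increase this sum. An absolute excess $a>\Delta/2$ causes $\lceil a/\Delta-\frac12\rceil\le2a/\Delta$ transfers. So the number $R$ of transfers is at most $2\sigma/\Delta$.

Consider the total flow entering the set that was closed at the start of the phase. It is zero after (4.5). Since no arc leaves this set, a transfer raises the total by at most $\Delta$, and an augmentation lowers it by the amount sent. Hence the augmentations of the phase send at most $R\Delta$ in all.

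It follows that each arc changes by at most $\sigma+2R\Delta\le10n\Delta$ during the phase, and by at most $20n\Delta$ during this and all later phases. This proves the claim about marked arcs. In particular, an arc that drops to zero in an augmentation is unmarked, so the amount sent is a positive multiple of $\Delta$. Thus (4.4a) persists, and the phase has at most $R$ augmentations. Steps (4.5)–(4.8) now give (4.4) for the next phase.

*Running time.* A phase takes time $O(m(1+\sigma/\Delta))$. At its start, define
$$\Phi=\sum_K\min\{1,\ |b(K)|/\Delta\},$$
where the sum is over the ordinary classes. We claim that $\Phi\ge\sigma/\Delta$ and $\Phi\ge1$. Both claims are clear in the first phase.

At the end of a phase with parameter $\Delta'$, every ordinary class has $\operatorname{ex}(K)\equiv b(K)$ modulo $\Delta'$, because the arcs joining it to other classes are unmarked. Also $|\operatorname{ex}(K)|\le\Delta'/2$. Hence $|\operatorname{ex}(K)|\le|b(K)|$, and with (4.4b) this gives $\Phi\ge\sigma/\Delta$ in the next phase.

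If all unmarked arcs have flow zero, then $\operatorname{ex}(K)=b(K)$ for every ordinary class, and the choice of the new $\Delta$ gives $\Phi\ge1$. Otherwise, delete a positive unmarked arc from its tree. One of the two pieces has no terminal. It is a union of ordinary classes and has non-zero net outflow. One of these classes therefore has $b(K)\ne\operatorname{ex}(K)$, whence $|b(K)|\ge\Delta'/2=\Delta$. Again $\Phi\ge1$.

So a phase takes time $O(m\Phi)$. Classes change only by merging, so only $O(n)$ sets are ever classes. Fix one of them, $K$, and consider its contributions to $\Phi$.

- Phases with $\Delta>|b(K)|$ contribute at most 2 in all.
- There are $O(\log n)$ phases with $|b(K)|/(49n^2)<\Delta\le|b(K)|$, each contributing at most 1.
- If $K$ is an ordinary class at the start of a phase with $\Delta\le|b(K)|/(49n^2)$, then its net outflow has absolute value at least $48n^2\Delta$. Some arc with exactly one end in $K$ then carries at least $24n\Delta$, and $K$ is merged in (4.5). So there is at most one such phase.

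The sum of $\Phi$ over all phases is therefore $O(n\log n)$. This bounds both the number of phases and the running time.

Finally, every $\Delta$ has the form $2^{-j}|b(K)|$ with $j=O(n\log n)$. Every flow value is an integer combination of these parameters and the $w_v$, and is at most $20n\max w_v$. So for rational $w$ all numbers have polynomial size. □

## 5. The separation algorithm

Write $\mu=\mu(x)$, and let $\eta$ be the largest power of $\frac12$ not exceeding $1/(6n^3)$. Apply Theorem 3.9. Let $M$ be a matching of largest weight in the resulting mixture, put $T=V(M)$, and apply Lemma 2.1 with this $M$.

We obtain matchings $M_0=M,M_1,\dots,M_l$, where $l\le3n$, with weights $\lambda_i$ and mean $y$ such that
$$\lambda_0\ge\frac1{2n+1},\qquad\|x-y\|\le\mu+\eta,$$
and each $y_v$ lies between $\chi^T_v$ and $x_v$.

Let $X$ be the exchange graph of $M$, and let $w_v=|x_v-\chi^T_v|$. To a $w$-packing $f$ we associate the point
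$$y(f)=\chi^T+\sum_{uv}f_{uv}\bigl(\chi^{T\triangle\{u,v\}}-\chi^T\bigr).$$
This point need not lie in $Q$. Its $v$th component is obtained by moving $\chi_v^T$ towards $x_v$ by the sum of $f$ at $v$. Hence $\|x-y(f)\|$ is the deficiency of $f$.

**Lemma 5.1.** *The minimum deficiency of a $w$-packing is $\mu$. Theorem 4.3, followed by Lemma 4.2, produces a most-violated inequality.*

**Proof.** Let $ax\le\beta$ be a most-violated inequality $(*)$. Then
$$\sum_i\lambda_i\bigl(\beta-a\chi^{V(M_i)}\bigr)=\beta-ay=a(x-y)-\mu\le\eta<\lambda_0.$$
Each expression in parentheses on the left is a non-negative integer. It follows that $a\chi^T=\beta$.

Therefore $a(\chi^{T\triangle\{u,v\}}-\chi^T)\le0$ for every edge $uv$ of $X$, and so $ay(f)\le\beta$ for every $w$-packing $f$. The deficiency of $f$ is thus
$$\|x-y(f)\|\ge a(x-y(f))\ge\mu.$$
On the other hand, Theorem 4.3 and Lemma 4.2 produce an inequality whose violation is at least the minimum deficiency. No violation exceeds $\mu$, so both numbers equal $\mu$. □

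To obtain an optimal point, we look for a packing of minimum deficiency close to the one described by our mixture. The two ends of a path component $P$ of $M_i\triangle M$ are adjacent in $X$, as the matching $M\triangle P$ shows. Let $F_i$ be the set of edges of $X$ that arise from $M_i$ in this way. These edges partition $V(M_i)\triangle T$ into pairs. Put
$$\lambda_i'=\max\{\lambda_i-\eta,0\},\qquad f^0=\sum_{i=1}^l\lambda_i\chi^{F_i},\qquad f^1=\sum_{i=1}^l\lambda_i'\chi^{F_i}.$$
Since $y$ lies between $\chi^T$ and $x$, the vector $f^0$ is a $w$-packing. Also $y(f^0)=y$, so its deficiency is at most $\mu+\eta$.

**Lemma 5.2.** *There is a $w$-packing $f^*$ of deficiency $\mu$ such that $f^*\ge f^1$.*

**Proof.** A $w$-packing $f$ gives a flow with zero excesses in the network of Theorem 4.3: put $f_{uv}$ on both $u^+v^-$ and $v^+u^-$, and put the remainders on the terminal arcs. Let $g^0$ come from $f^0$, and let $g$ come from a packing of deficiency $\mu$.

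Decompose $g-g^0$ into cycles and simple paths from $t$ to $s$, each agreeing in sign with $g-g^0$ on every arc. The paths have total amount $\|x-y\|-\mu\le\eta$. Add only the paths to $g^0$. The result is a flow with zero excesses that sends $\mu$ into $t$ and differs from $g^0$ by at most $\eta$ on each arc.

The corresponding packing $f^*$ has deficiency $\mu$, and $f^*_e\ge\max\{f^0_e-\eta,0\}\ge f^1_e$ for every edge $e$ of $X$. □

**Proof of Theorem 1.4.** Lemma 5.1 gives (a). For (b), compute
$$w'=w-\sum_{i=1}^l\lambda_i'\chi^{V(M_i)\triangle T}\ge0,$$
and use Theorem 4.3 to find a $w'$-packing $f^2$ of minimum deficiency.

By Lemma 5.2, $f^*-f^1$ is a $w'$-packing of deficiency $\mu$. So the $w$-packing $f=f^1+f^2$ has deficiency at most $\mu$, and by Lemma 5.1 exactly $\mu$. Since $|F_i|\le n/2$,
$$\|f^2\|=\bigl(\|f\|-\|f^0\|\bigr)+\bigl(\|f^0\|-\|f^1\|\bigr)\le\frac\eta2+3n\cdot\frac{n\eta}2\le2n^2\eta\le\frac1{3n}\le\lambda_0.$$
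Now
$$y(f)=\sum_{i=1}^l\lambda_i'\chi^{V(M_i)}+\sum_{uv}f^2_{uv}\,\chi^{T\triangle\{u,v\}}+\Bigl(1-\sum_{i=1}^l\lambda_i'-\|f^2\|\Bigr)\chi^T.$$
The last coefficient is at least $\lambda_0-\|f^2\|\ge0$. So this is a convex combination of $O(n)$ matchable sets, and $\|x-y(f)\|=\mu$. Matchings for the $O(n)$ sets $T\triangle\{u,v\}$ that occur are found in total time $O(nm)$.

Finally, apply Lemma 2.1 to this mixture, with the empty matching in the role of $M$. The new mean is at most $x$, and its distance from $x$ is at most $\mu$. By (1.2) it is optimal.

We have used Theorem 3.9 once, with $\log(1/\eta)=O(\log n)$, and Theorem 4.3 twice. All other work takes time $O(nm)$. Only the stated arithmetic operations occur, since the few products by integers such as $24n$ can be formed by additions. The numbers computed in Theorem 3.9 are dyadic with $O(\log n)$ digits, and Lemma 2.1 introduces no new denominators. Together with the last paragraph of the proof of Theorem 4.3, this shows that all numbers have polynomial size. □

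## 6. Small denominators

We take many copies of the graph, a device familiar from matroid union, and use the fact that the Gallai–Edmonds decomposition is invariant under automorphisms.

**Proof of Theorem 1.5.** Put $\bar x_v=1-x_v$. Form $G^*$ from $2D$ disjoint copies of $G$ by adding, for each $v\in V$, a set $R_v$ of $2D\bar x_v$ new vertices, each adjacent to all copies of $v$. Note that $|R_v|$ is even. The graph $G^*$ has the stated size.

Take a maximum matching of $G^*$, and suppose that it misses $\nu$ vertices. Its restrictions to the copies are $2D$ matchings of $G$. Give them equal weights, and let $y$ be the mean. If $p_v$ copies of $v$ and $p'_v$ members of $R_v$ are missed, then counting the matching edges at $R_v$ gives
$$2D-2Dy_v-p_v=2D\bar x_v-p'_v.$$
Thus $2D(x_v-y_v)=p_v-p'_v$, and so $\|x-y\|\le\nu/(2D)$.

Let $B^*=B(G^*)$. Then $G^*-B^*$ has $\nu+|B^*|$ odd components. Permuting the copies of $G$, or the members of one $R_v$, is an automorphism of $G^*$. So $B^*$ contains all or none of the copies of each $v$, and all or none of each $R_v$. Let $B$ be the set of vertices whose copies lie in $B^*$, and let $Y=\{v:R_v\subseteq B^*\}$. Then $|B^*|=2D(|B|+\bar x(Y))$.

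The components of $G^*-B^*$ are of three kinds.

- For $v\in B\setminus Y$, each member of $R_v$ is isolated.
- A component of $G-B$ contained in $Y$ gives $2D$ copies of itself.
- Any other component of $G-B$ gives one component, made up of all its copies and some of the sets $R_v$. This component has even size.

Let $A$ be the union of the $k$ odd components of $G-B$ contained in $Y$. Then
$$\frac{\nu}{2D}=k+\bar x(B\setminus Y)-|B|-\bar x(Y)\le k+\bar x(B)-|B|-\bar x(A)=x(A)-x(B)-|A|+k.$$
So the violation of this inequality is at least $\|x-y\|$. By (1.2), both are equal to $\mu(x)$.

Finally, while some $y_v$ exceeds $x_v$, delete an edge at $v$ from one of the $2D$ matchings. Both $y_v$ and $x_v$ are multiples of $1/(2D)$, so a deletion does not increase $\|x-y\|$. The resulting mean is optimal. All steps after finding the maximum matching take linear time. □

Theorem 1.4 is not claimed to be best possible. For bounded $D$, Theorem 1.5 reduces separation to one matching problem of linear size. We do not know whether a polylogarithmic number of matching and flow problems of linear size suffices for arbitrary $x$.
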